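\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\sepa}{\mathrm{sep}}
\newcommand{\dete}{\mathrm{det}}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\conv}{conv}

\title{The Oracle Complexity of Min-Max Optimization\\ with Dual-Linear Coupling}
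\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many block evaluations are needed to solve a Euclidean convex-concave min-max problem whose coupling is linear in the dual variable. The answer covers every choice of block smoothness constants $L_J$ and block Lipschitz constants $G_J$, with or without strong convexity. For $N$ blocks and strong convexity moduli $\mu,\nu>0$, it is
\[
N+\sum_J a_J+\Big(\sum_J\min\{a_J,g_J\}^{2/3}\Big)^{3/2},
\qquad a_J=\sqrt{L_J/\mu},\quad g_J=G_J/\sqrt{\mu\nu}.
\]
We also determine the complexity of dual-separable problems and of deterministic methods. The lower bounds apply to arbitrary randomized algorithms that see entire block Jacobians, and they reveal a threshold: once $\nu\le G_J^2/L_J$ for all $J$, variance reduction gains at most logarithmic factors over a deterministic method. The hard instances distribute the location of the solution among the blocks by secret sharing. The upper bounds all come from one accelerated primal-dual method in which each block is refreshed at its own rate.
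\end{abstract}

\section{Introduction}

Distributionally robust learning, convex programming with functional constraints, and composite minimization all lead to min-max problems. In each case the dual variable is a vector of weights or multipliers, so the problem has the form
\begin{equation}\label{eq:problem}
\min_{x\in\X}\max_{y\in\Y}\ \big[\Lc(x,y):=\ip{y,f(x)}+\phi(x)-\psi(y)\big],
\end{equation}
where $f=(f_1,\dots,f_n)$ has smooth convex components and $\phi,\psi$ are convex and possibly nonsmooth.

\citet{mehta2025} proposed this \emph{dual-linear} class as a middle ground between bilinear and general coupling. They divide the components into $N$ blocks, give block $J$ a smoothness constant $L_J$ and a Lipschitz constant $G_J$, and develop randomized methods that evaluate a few blocks per iteration. Their two strategies have incomparable guarantees. They close by asking for lower bounds in terms of the individual constants, and for upper bounds that fully decouple the two families of constants. Both requests are parts of one question: \emph{how many block evaluations does~\eqref{eq:problem} require, and when does sampling reduce that number?} We answer this question in Euclidean geometry.

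\subsection{Technical Motivation}

Suppose that $\phi$ is $\mu$-strongly convex and that all blocks have the same value $a=\sqrt{L_J/\mu}\ge1$. We ignore logarithms here. If $\Y$ is a single point, then~\eqref{eq:problem} is a finite-sum minimization problem. Randomized methods need $Na$ evaluations and deterministic methods need $N^{3/2}a$ \citep{woodworth2016}. This factor $\sqrt N$ is the benefit of variance reduction.

For a general $\Y$, the deterministic bound $N^{3/2}a$ still holds: one linearizes $f$, solves the resulting bilinear problem, and adds momentum \citep{nesterov2018,lanzhang2023}. The constants $G_J$ do not enter this count. They do enter the guarantees of randomized primal-dual methods, which deteriorate as $\psi$ loses strong convexity. The true complexity thus lies between $Na$ and $N^{3/2}a$, and the uncertainty is the entire benefit of variance reduction.

The usual saddle-point lower bounds do not resolve it. They use bilinear couplings, and a bilinear coupling is known exactly once each block's Jacobian has been evaluated. A hard instance has to exploit the interaction between curvature and changing dual weights.

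\subsection{Contributions}

Let $R,D$ bound the diameters of $\X,\Y$, let $\mu,\nu\ge0$ be the strong convexity moduli of $\phi,\psi$, and let $\eps$ be the target gap. Define
\begin{equation}\label{eq:ag}
\bar\mu=\mu+\frac{\eps}{R^2},\qquad \bar\nu=\nu+\frac{\eps}{D^2},\qquad
a_J=\sqrt{\frac{L_J}{\bar\mu}},\qquad g_J=\frac{G_J}{\sqrt{\bar\mu\bar\nu}}.
\end{equation}
Write $\norm{a}_p=(\sum_J a_J^p)^{1/p}$, write $a\wedge g$ for the entrywise minimum, and write $a_S$ for the restriction to $S\subseteq[N]$. Set
\begin{align*}
K_\gen&=N+\norm{a}_1+\norm{a\wedge g}_{2/3},\\
K_\sepa&=N+\norm{a}_1+\min_{S\subseteq[N]}\big(\norm{g_S}_1+\norm{a_{S^c}}_{2/3}\big),\\
K_\dete&=N+\norm{a}_{2/3}.
\end{align*}
\begin{itemize}
\item {\bf Matching bounds for all block constants:} Up to logarithms, these are the complexities of general problems, of dual-separable problems, and of deterministic methods (Theorem~\ref{thm:main}). The lower bounds make no linear-span assumption.
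\item {\bf A threshold for variance reduction:} If $\bar\nu\le G_J^2/L_J$ for all $J$, then $K_\gen\asymp K_\dete$. Separability lowers this threshold by a factor $N$ but does not remove it. When $\nu=0$, a deterministic method is therefore near-optimal for all small $\eps$.
\item {\bf Fully decoupled arithmetic complexity:} An explicit version of our method has the same cost per iteration as the non-separable methods of \citet{mehta2025}. It needs
$\tilde O\big(N+\sqrt{\norm{L}_{1/2}/\bar\mu}+\norm{G}_{2/3}/\sqrt{\bar\mu\bar\nu}\big)$
iterations, which improves on both of their strategies (Corollary~\ref{cor:arith}).
\end{itemize}

\subsection{Related Work}

For finite-sum minimization, the bound $\tilde O(N+\norm a_1)$ is known \citep{jin2022,wang2022}, and \citet{wang2022} complement it with a zero-chain lower bound. For full evaluations of $f$, optimal methods and lower bounds were given by \citet{lanzhang2023} for risk-averse problems and by \citet{zhanglan2022} for functional constraints. \citet{carmon2021,carmon2024} study the maximum of $n$ smooth Lipschitz functions, and show that sampling beats full-batch linearization there when $n$ is large relative to $1/\eps$.

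Variance-reduced methods for variational inequalities apply to~\eqref{eq:problem} but merge $L_J$ and $G_J$ into one constant \citep{alacaoglu2022,diakonikolas2025}. Lower bounds are available for gradient or operator oracles \citep{ouyang2021,zhang2022,zhou2026}, and for block methods on bilinear problems under span assumptions \citep{li2026,nguyen2026}. These oracles do not reveal Jacobians. To our knowledge, the dependence of the randomized complexity on the pairs $(L_J,G_J)$ was open.

Our method uses several known devices. The multiple anchors follow the historical regularization of \citet{mehta2025}. We use them together with unequal refresh rates, which that paper treats as an alternative strategy. \citet{nguyen2026} also divide a proximal budget among components refreshed at different rates. Evaluating terms at different frequencies is the idea of gradient sliding \citep{lanouyang2022}. We accelerate through contracted functions, as in \citet{doikov2020}, cancel variance against a Bregman divergence, as in \citet{allenzhu2017} and \citet{song2020}, and correct each step in the manner of \citet{tseng2000}.

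Our lower bounds use chains with flat regions, as do \citet{woodworth2016}, and instances (A) and (D) below adapt their ideas. The new instances are (B) and (C). They combine such chains with the secret sharing of \citet{shamir1979} and its error-correcting property \citep{mceliece1981}.

\subsection{Organization}

Section~\ref{sec:prelim} defines the model and states the main theorem. Section~\ref{sec:method} presents the method. Sections~\ref{sec:general} and~\ref{sec:sep} prove the upper bounds for general and separable problems. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:discussion} gives comparisons and limitations.

\section{Preliminaries}\label{sec:prelim}

Unmarked norms are Euclidean or spectral, logarithms have base two, and $\lesssim$ hides universal constants. The indices $[n]$ are partitioned into $N$ blocks. We write $f_J$ and $y_J$ for the parts of $f$ and $y$ in block $J$, and $\nabla f_J$ for the Jacobian of $f_J$.

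\begin{assumption}\label{asm:smooth}
Each $f_j:\R^d\to\R$ is convex and differentiable, and $y_j\ge0$ on $\Y$ unless $f_j$ is affine. There are constants $L_J,G_J>0$ such that, for all $x,x'\in\R^d$ and $y\in\Y$,
\[
\norm{\nabla f_J(x)}\le G_J,\qquad
\norm{(\nabla f_J(x)-\nabla f_J(x'))^\top y_J}\le L_J\norm{x-x'}.
\]
\end{assumption}

\begin{assumption}\label{asm:convex}
The sets $\X\subset\R^d$ and $\Y\subset\R^n$ are nonempty, compact and convex, with diameters at most $R$ and $D$. On these sets, $\phi$ and $\psi$ are finite, lower semicontinuous, and strongly convex with moduli $\mu\ge0$ and $\nu\ge0$.
\end{assumption}

Assumption~\ref{asm:smooth} consists of the block conditions of \citet{mehta2025}, imposed on all of $\R^d$. We also use their notion of separability.

\begin{definition}
Problem~\eqref{eq:problem} is \emph{dual-separable} if $\Y=\prod_J\Y_J$ and $\psi(y)=\sum_J\psi_J(y_J)$.
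\end{definition}

Let $\Z=\X\times\Y$ and $\Psi(x,y)=\phi(x)+\psi(y)$. For $z'=(x,y)$ and a comparator $z=(u,v)$, put
\[
\Gap^z(z')=\Lc(x,v)-\Lc(u,y)=\ip{v,f(x)}-\ip{y,f(u)}+\Psi(z')-\Psi(z),
\]
and $\Gap(z')=\max_{z\in\Z}\Gap^z(z')$.

An algorithm knows $\X,\Y,\phi,\psi$, the partition and all constants. A \emph{query} is a pair $(J,x)$ with $x\in\X$, and its answer is $(f_J(x),\nabla f_J(x))$. Fix $N,(L_J,G_J)_J,R,D,\mu,\nu,\eps$, and leave the dimension and block sizes unrestricted. Let $Q_\gen$ be the smallest worst-case expected number of queries with which a randomized algorithm returns $z'\in\Z$ with $\E\Gap(z')\le\eps$. Define $Q_\sepa$ by allowing only dual-separable problems, and $Q_\dete$ by allowing only deterministic algorithms. Finally, let $\Lambda=\log(2+\norm L_1R^2/\eps)$.

\begin{thm}\label{thm:main}
For all values of the parameters and each $\bullet\in\{\gen,\sepa,\dete\}$,
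\[
\frac{K_\bullet}{\sqrt{\log(2N)}}\ \lesssim\ Q_\bullet\ \lesssim\ K_\bullet\,\Lambda .
\]
If all blocks have the same constants, then $Q_\bullet\gtrsim K_\bullet$. If $\mu=0$ and $\bullet\in\{\gen,\dete\}$, then $Q_\bullet\lesssim K_\bullet+N\log(2N)$.
\end{thm}

This follows from Theorems~\ref{thm:general}, \ref{thm:sep} and~\ref{thm:lower} below.

\section{The Method and a General Gap Bound}\label{sec:method}

The method runs in epochs, each of which reduces the gap by a constant factor. An epoch takes a point $z_0=(x_0,y_0)\in\Z$, a set $S\subseteq[N]$, and rates $r_1,\dots,r_N\in\{1,2,4,\dots\}$. Blocks in $S$ are \emph{sampled} and the others are \emph{linearized}. Let $M$ be the least power of two with $M\ge\sum_Jr_J$. The epoch computes iterates $z_t=(x_t,y_t)$ for $t\in[M]$ and returns
\[
z^+=(x^+,y^+)=\tfrac12(z_0+\bar z),\qquad \bar z=\tfrac1M\textstyle\sum_{t=1}^M z_t .
\]

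\subsection{Windows and Block Models}

Fix a block $J$ and write $r=r_J$. Divide $[M]$ into $r$ consecutive \emph{windows} of equal length. Let $w_k=(w_k^x,w_k^y)$ be the mean of the iterates in window $k$, and let $w_0=z_0$. Starting from $c_0=x_0$, define
\[
C_k(x)=\frac{(r+k-1)c_{k-1}+x}{r+k},\qquad c_k=C_k(w_k^x),
\]
\[
F_k(x)=(r+k)f_J(C_k(x))-(r+k-1)f_J(c_{k-1}).
\]
During window $k$, the contracted function $F_k$ stands in for $f_J$, and $w_{k-1}$ is the block's anchor. Both are determined before the window starts. Since $\nabla F_k(x)=\nabla f_J(C_k(x))$, the map $F_k$ is $G_J$-Lipschitz, and $\ip{y_J,F_k}$ is convex and $(L_J/r)$-smooth for every $y\in\Y$.

\begin{lemma}\label{lem:contract}
Let $k(t)$ be the window containing $t$. For all $x,u\in\X$ and $y,v\in\Y$,
\begin{align}
\ip{y_J,F_k(x)+\nabla F_k(x)(u-x)}
&\le\ip{y_J,f_J(u)}-\tfrac{r}{2L_J}\norm{(\nabla F_k(x)-\nabla f_J(c_{k-1}))^\top y_J}^2,\label{eq:below}\\
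\tfrac1M\textstyle\sum_t\ip{v_J,F_{k(t)}(x_t)}&\ge\ip{v_J,2f_J(x^+)-f_J(x_0)}.\label{eq:above}
\end{align}
\end{lemma}

\begin{proof}
Let $p=\ip{y_J,f_J}$, and let $\ell$ be its linearization at $C_k(x)$. Since $\ell$ is affine,
\[
(r+k)\ell(C_k(x))=(r+k-1)\ell(c_{k-1})+\ell(x).
\]
The left side of~\eqref{eq:below} therefore equals $\ell(u)-(r+k-1)\big(p(c_{k-1})-\ell(c_{k-1})\big)$. Now use $\ell\le p$ and the standard inequality $p(c)-\ell(c)\ge\norm{\nabla p(c)-\nabla\ell}^2/(2L_J)$ for smooth convex functions \citep[Theorem 2.1.5]{nesterov2018}.

By Jensen's inequality in each window, the left side of~\eqref{eq:above} is at least $\frac1r\sum_k\ip{v_J,F_k(w_k^x)}$. This telescopes to $\ip{v_J,2f_J(c_r)-f_J(x_0)}$. Finally, $2rc_r=rx_0+\sum_kw_k^x$, so $c_r=x^+$.
\end{proof}

The endpoint $c_r=x^+$ does not depend on $r$. This is what lets blocks with different rates share one output.

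At step $t$, with $k=k(t)$, abbreviate $F=F_k$, $c=c_{k-1}$ and $w=w_{k-1}$. We write $w_{t,J}$ for this anchor when the block must be shown. Block $J$ is represented by the following model $\Mc_J$, which has an associated constant $H_J$.
\begin{center}
\begin{tabular}{lll}
\toprule
{\bf Block type} & {\bf Model $\Mc_J(x,y)$} & $H_J$\\
\midrule
Sampled ($J\in S$) & $\ip{(w^y)_J,\nabla f_J(c)x}+\ip{y_J,F(w^x)}$ & $G_J$\\
Linearized ($J\notin S$) & $\ip{y_J,F(w^x)+\nabla F(w^x)(x-w^x)}$ & $\sqrt{L_J}$\\
\bottomrule
\end{tabular}
\end{center}
Let $V_{t,J}=(\nabla_x\Mc_J,-\nabla_y\Mc_J)(z_t)$. Let $U_{t,J}=(\nabla F(x_t)^\top y_{t,J},-F(x_t))$, with zeros in the dual coordinates outside block $J$. The \emph{correction} is $\zeta_{t,J}=U_{t,J}-V_{t,J}$ for a sampled block, and $\zeta_{t,J}=0$ for a linearized one.

\begin{algorithm}[t]
\caption{One Epoch of the Multi-Rate Method}\label{algo}
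\begin{algorithmic}[1]
\State {\bf Input:} point $z_0$, set $S$, rates $(r_J)$.
\State Set $\gamma_J=4H_J^2/r_J$, $\ \Gamma=M+\sum_J\gamma_J$, and $s_1=z_0$.
\For{$t=1$ {\bf to} $M$}
\State For each block whose window $k$ begins at $t$, query it at $c_{k-1}$ and $C_k(w_{k-1}^x)$, and form $\Mc_J$.
\State Set $(\hat x,\hat y)=\big(Ms_t+\sum_J\gamma_Jw_{t,J}\big)/\Gamma$, and let $z_t$ be the saddle point on $\Z$ of
\begin{equation}\label{eq:step}
\textstyle\sum_J\Mc_J(x,y)+\phi(x)-\psi(y)+\frac\Gamma2\norm{x-\hat x}^2-\frac\Gamma2\norm{y-\hat y}^2 .
\end{equation}
\State Draw at most one block, choosing each $J\in S$ with probability $r_J/M$.
\State If $J$ was drawn, query it to compute $\xi_t=\zeta_{t,J}/r_J$. If none was drawn, set $\xi_t=0$.
\State Set $s_{t+1}=z_t-\xi_t$.
\EndFor
\State \Return $z^+$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{algo} makes at most $2\sum_Jr_J+M\le4\sum_Jr_J$ queries, all at points of $\X$. It is deterministic when $S=\varnothing$.

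\subsection{The Gap Bound for One Epoch}

\begin{prop}\label{prop:epoch}
Suppose that $r_J\ge2\sqrt{L_J}$ for all $J$ and that $\sum_JH_J^2/r_J^2\le1$. Then there is a random variable $\Xi$ with $\E\,\Xi\le0$ such that, simultaneously for all $z\in\Z$,
\[
2\Gap^z(z^+)\le\Gap^z(z_0)+3\norm{z-z_0}^2+\Xi .
\]
\end{prop}

\begin{proof}
Fix $z=(u,v)$ and put $\Omega_{t,J}=\ip{v_J,F(x_t)}-\ip{y_{t,J},f_J(u)}$.

\paragraph{1. A bound for each block.} We claim that
\begin{equation}\label{eq:block}
\Omega_{t,J}\le\ip{V_{t,J}+\zeta_{t,J},z_t-z}+\tfrac{\gamma_J}{2}\norm{z_t-w_{t,J}}^2-\tfrac1{r_J}\norm{\zeta_{t,J}}^2 .
\end{equation}
For a linearized block, let $\ell$ be the linearization of $F$ at $w^x$. Then
\[
\ip{V_{t,J},z_t-z}=\ip{v_J,\ell(x_t)}-\ip{y_{t,J},\ell(u)}.
\]
By~\eqref{eq:below}, $\ip{y_{t,J},\ell(u)}\le\ip{y_{t,J},f_J(u)}$. By smoothness, $\ip{v_J,F(x_t)-\ell(x_t)}\le\frac{L_J}{2r_J}\norm{x_t-w^x}^2$. This proves~\eqref{eq:block}.

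For a sampled block, put $e=(\nabla F(x_t)-\nabla f_J(c))^\top y_{t,J}$. Applying~\eqref{eq:below} at $x_t$ gives
\[
\Omega_{t,J}\le\ip{U_{t,J},z_t-z}-\tfrac{r_J}{2L_J}\norm e^2 .
\]
The primal part of $\zeta_{t,J}$ is $e+\nabla f_J(c)^\top(y_t-w^y)_J$, and its dual part is $F(w^x)-F(x_t)$. Hence
\[
\tfrac1{r_J}\norm{\zeta_{t,J}}^2\le\tfrac2{r_J}\norm e^2+\tfrac{2G_J^2}{r_J}\norm{z_t-w}^2
\le\tfrac{r_J}{2L_J}\norm e^2+\tfrac{\gamma_J}2\norm{z_t-w}^2,
\]
and~\eqref{eq:block} follows again.

\paragraph{2. A bound for each step.} The optimality condition for~\eqref{eq:step} is
\[
\sum_J\ip{V_{t,J},z_t-z}+\Psi(z_t)-\Psi(z)\le M\ip{s_t-z_t,z_t-z}+\sum_J\gamma_J\ip{w_{t,J}-z_t,z_t-z}.
\]
Let $\E_t$ denote expectation over the draw at step $t$, given the past. Then $\E_t\xi_t=\frac1M\sum_J\zeta_{t,J}$ and $\E_t\norm{\xi_t}^2=\frac1M\sum_J\norm{\zeta_{t,J}}^2/r_J$. Put $\delta_t=\E_t\xi_t-\xi_t$. We use the identities
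\begin{align*}
2\ip{w-z_t,z_t-z}&=\norm{w-z}^2-\norm{z_t-z}^2-\norm{w-z_t}^2,\\
2\ip{\xi_t,z_t-z}&=\norm{z_t-z}^2-\norm{s_{t+1}-z}^2+\norm{\xi_t}^2,
\end{align*}
the first with $w=s_t$ and with $w=w_{t,J}$. Together with~\eqref{eq:block}, they give
\begin{align*}
\frac1M\Big[\sum_J\Omega_{t,J}+\Psi(z_t)-\Psi(z)\Big]
&\le\tfrac12\norm{s_t-z}^2-\tfrac12\norm{s_{t+1}-z}^2
+\sum_J\frac{\gamma_J}{2M}\big(\norm{w_{t,J}-z}^2-\norm{z_t-z}^2\big)\\
&\quad+\ip{\delta_t,z_t-z}+\tfrac12\norm{\xi_t}^2-\E_t\norm{\xi_t}^2 .
\end{align*}

\paragraph{3. Summing over the epoch.} We have $\bar z=2z^+-z_0$ and $\frac1M\sum_t\Psi(z_t)\ge2\Psi(z^+)-\Psi(z_0)$. With~\eqref{eq:above}, this shows that the left sides sum to at least $2\Gap^z(z^+)-\Gap^z(z_0)$.

On the right, the terms involving $s_t$ sum to at most $\frac12\norm{z_0-z}^2$. By Jensen's inequality, the anchor terms of block $J$ sum to at most
\[
\frac{\gamma_J}{2r_J}\sum_{k=1}^{r_J}\big(\norm{w_{k-1}-z}^2-\norm{w_k-z}^2\big)\le\frac{2H_J^2}{r_J^2}\norm{z_0-z}^2 .
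\]
Also, $\ip{\sum_t\delta_t,z_0-z}\le\frac12\norm{\sum_t\delta_t}^2+\frac12\norm{z_0-z}^2$. The claimed inequality thus holds with
\[
\Xi=\tfrac12\Big\lVert\sum_t\delta_t\Big\rVert^2+\sum_t\Big(\ip{\delta_t,z_t-z_0}+\tfrac12\norm{\xi_t}^2-\E_t\norm{\xi_t}^2\Big).
\]
The $\delta_t$ are martingale differences, and $z_t$ is fixed before draw $t$. So the inner products have mean zero, and $\E\norm{\sum_t\delta_t}^2\le\sum_t\E\norm{\xi_t}^2$. Hence $\E\,\Xi\le0$.
\end{proof}

To meet the hypotheses, let $r_J$ be the least power of two that is at least
$\max\{1,\,2\sqrt{L_J},\,H_J^{2/3}\norm H_{2/3}^{1/3}\}$. Then
\begin{equation}\label{eq:cost}
\textstyle\sum_Jr_J\lesssim N+\sum_J\sqrt{L_J}+\norm H_{2/3}.
\end{equation}

\section{Complexity for General Objectives}\label{sec:general}

\begin{thm}\label{thm:general}
Fix $S\subseteq[N]$, and let $b_J=g_J$ for $J\in S$ and $b_J=a_J$ otherwise. From a point with gap at most $\Delta_0$, repeated epochs produce $z'$ with $\E\Gap(z')\le\eps$ using
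\[
O\Big(\big(N+\norm a_1+\norm b_{2/3}\big)\log(2+\Delta_0/\eps)\Big)
\]
queries and steps. If $\mu=0$, the logarithm multiplies only the term $N$. A starting point with $\Delta_0=\norm L_1R^2/2$ can be found with $N$ queries.
\end{thm}

\begin{proof}
The map $z\mapsto\Gap^z(z_0)$ vanishes at $z_0$ and is strongly concave with moduli $\mu$ in $u$ and $\nu$ in $v$. Bounding its value at $(z_0+2z)/3$ by $\Gap(z_0)$ gives
\begin{equation}\label{eq:absorb}
\Gap^z(z_0)+\tfrac16\big(\mu\norm{u-x_0}^2+\nu\norm{v-y_0}^2\big)\le\tfrac32\Gap(z_0).
\end{equation}
Suppose that $\E\Gap(z_0)\le\Delta$ for some $\Delta>\eps$. Set $\mu_0=(\mu+\Delta/R^2)/18$ and $\nu_0=(\nu+\Delta/D^2)/18$. Run one epoch in the variables $(\sqrt{\mu_0}\,x,\sqrt{\nu_0}\,y)$, with $f$ divided by $\sqrt{\nu_0}$. The objective is unchanged, and the block constants become $L_J/\mu_0$ and $G_J/\sqrt{\mu_0\nu_0}$. In the original variables, the distance term of Proposition~\ref{prop:epoch} is $3\mu_0\norm{u-x_0}^2+3\nu_0\norm{v-y_0}^2$. By~\eqref{eq:absorb} and the diameter bounds,
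\[
2\,\E\Gap(z^+)\le\tfrac32\Delta+\tfrac13\Delta,\qquad\text{that is,}\qquad \E\Gap(z^+)\le\tfrac{11}{12}\Delta .
\]
So $O(\log(2+\Delta_0/\eps))$ epochs suffice. By~\eqref{eq:cost}, each costs $O(N+\norm a_1+\norm b_{2/3})$. If $\mu=0$, the last two terms carry an additional factor $\sqrt{\eps/\Delta}$, and they sum geometrically over the epochs.

For the starting point, query every block at some $\tilde x\in\X$. Let $\tilde\Lc$ be the objective with $f$ linearized at $\tilde x$. On $\Z$,
\begin{equation}\label{eq:lin}
\tilde\Lc(x,y)\le\Lc(x,y)\le\tilde\Lc(x,y)+\tfrac12\norm L_1\norm{x-\tilde x}^2 .
\end{equation}
A saddle point of $\tilde\Lc$ therefore has gap at most $\norm L_1R^2/2$.
\end{proof}

The choice $S=\{J:g_J<a_J\}$ gives the upper bound on $Q_\gen$, and $S=\varnothing$ gives the one on $Q_\dete$. If $\mu=0$, then $\Delta_0/\eps\le\norm a_1^2$ and $N\log(2+\norm a_1^2)\lesssim N\log(2N)+\norm a_1$. This proves the last statement of Theorem~\ref{thm:main}.

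Linearized blocks make~\eqref{eq:step} a regularized bilinear problem, which needs computation but no queries. When every block is sampled, the step is explicit.

\begin{cor}\label{cor:arith}
Suppose that a query costs $O(nd/N)$ operations, that blocks have size $n/N$, and that the proximal maps of $\phi$ on $\X$ and of $\psi$ on $\Y$ cost $\tilde O(d)$ and $\tilde O(n)$. From a point with gap at most $\Delta_0$, expected gap $\eps$ is reached with arithmetic cost
\[
\tilde O\bigg(\Big(\frac{nd}N+n\Big)\Big(N+\sqrt{\frac{\norm L_{1/2}}{\bar\mu}}+\frac{\norm G_{2/3}}{\sqrt{\bar\mu\bar\nu}}\Big)\log\Big(2+\frac{\Delta_0}\eps\Big)\bigg).
\]
\end{cor}

\begin{proof}
Take $S=[N]$, so that~\eqref{eq:step} splits into the two proximal maps. Window means are computed from differences of prefix sums. The sums of the models and of the anchors change only when a window begins, at cost $O(nd/N+n)$ per window. An epoch has at most $M$ windows in total.
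\end{proof}

\section{Complexity for Dual-Separable Problems}\label{sec:sep}

Under separability, a block's dual variables can be maximized out. Its Lipschitz constant then enters only through a smoothness constant.

\begin{thm}\label{thm:sep}
For a dual-separable problem and any $S\subseteq[N]$, expected gap $\eps$ can be reached with
$O\big((N+\norm a_1+\norm{g_S}_1+\norm{a_{S^c}}_{2/3})\Lambda\big)$ queries. In particular, $Q_\sepa\lesssim K_\sepa\Lambda$.
\end{thm}

The reduction yields an accurate primal point, from which the next lemma recovers a primal-dual pair. Let $\Phi(x)=\max_{y\in\Y}\Lc(x,y)$ and $\Phi^\star=\min_\X\Phi$.

\begin{lemma}\label{lem:polish}
Suppose that $\mu>0$. Given $\tilde x\in\X$, $N$ queries suffice to find $z'$ with
$\Gap(z')\le(1+\norm L_1/\mu)(\Phi(\tilde x)-\Phi^\star)$.
\end{lemma}

\begin{proof}
Write $\bar L=\norm L_1$, and let $\tilde\Lc$ be as in~\eqref{eq:lin}. Let $z'=(x',y')$ be a saddle point of $\tilde\Lc(x,y)+\frac{\bar L}2\norm{x-\tilde x}^2$, with value $W$. Put $e=\norm{x'-\tilde x}$. By~\eqref{eq:lin}, $\Phi^\star\le\Phi(x')\le W$. By~\eqref{eq:lin} and strong convexity, every $u\in\X$ satisfies
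\[
\Lc(u,y')\ge W+\tfrac{\bar L+\mu}2\norm{u-x'}^2-\tfrac{\bar L}2\norm{u-\tilde x}^2 .
\]
Taking $u=\tilde x$ gives $\bar Le^2/2\le\Phi(\tilde x)-\Phi^\star$. For general $u$, use $\norm{u-\tilde x}\le\norm{u-x'}+e$ and minimize over $\norm{u-x'}$. This gives $\Lc(u,y')\ge W-(1+\bar L/\mu)\bar Le^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
It suffices to reach expected gap $2\eps$. Add $\frac\eps{2R^2}\norm{x-x_0}^2$ to $\phi$ and $\frac\eps{2D^2}\norm{y-y_0}^2$ to $\psi$, for some $(x_0,y_0)\in\Z$. This changes gaps by at most $\eps$, preserves separability, and raises the moduli to $\bar\mu,\bar\nu$. We work with the regularized problem.

For $J\in S$, define the convex function
\[
\tilde f_J(x)=\max_{y_J\in\Y_J}\big\{\ip{y_J,f_J(x)}-\psi_J(y_J)\big\}.
\]
Its maximizer $y_J(x)$ is $(G_J/\bar\nu)$-Lipschitz. Its gradient $\nabla f_J(x)^\top y_J(x)$ is thus bounded and $(L_J+G_J^2/\bar\nu)$-Lipschitz. One query gives both the value and the gradient. Replace block $J$ by the single component $\tilde f_J/C$, with its dual coordinate fixed at a constant $C>0$, and drop $\psi_J$. The new block has $a$-parameter at most $a_J+g_J$, and its $g$-parameter tends to zero as $C\to\infty$.

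The reduced problem has the same primal function $\Phi$. Maximizing out dual blocks cannot increase the gap of a point, so a start with $\Delta_0=\norm L_1R^2/2$ is still available. Apply Theorem~\ref{thm:general} with the set $S$, a large $C$, and accuracy $\eps'=\eps/(1+\norm L_1/\bar\mu)$. Since $\log(2+\Delta_0/\eps')\lesssim\Lambda$, the cost is as claimed. The result satisfies $\E\Phi(\tilde x)-\Phi^\star\le\eps'$, and Lemma~\ref{lem:polish}, applied before the reduction, completes the proof.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\begin{thm}\label{thm:lower}
The lower bounds in Theorem~\ref{thm:main} hold even if the algorithm only has to achieve $\E\Gap^z(z')\le\eps$ for each fixed $z\in\Z$. The deterministic bound holds already for dual-separable problems.
\end{thm}

Call an instance \emph{normalized} if $\phi=\psi=0$, both diameters are at most one, and block $J$ has smoothness constant $a_J^2$ and Lipschitz constant $g_J$. It suffices to force
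\begin{equation}\label{eq:fail}
\E\Gap^{z^\star}(z')\ge5/2
\end{equation}
for some normalized instance and some comparator $z^\star$. Indeed, scale $\X$ by $\sqrt{\eps/\bar\mu}\le R$, scale $\Y$ by $\sqrt{\eps/\bar\nu}\le D$, and scale the objective by $\eps$. The constants become $L_J$ and $G_J$. Then take $\phi=\frac\mu2\norm{x-x_0}^2$ and $\psi=\frac\nu2\norm{y-y_0}^2$ for a fixed feasible $(x_0,y_0)$. This changes every gap by at most $\eps$, leaving at least $3\eps/2$.

We build four types of instances on a group $I$ of $m$ blocks. In each type, a block has the \emph{strength} shown below.
\begin{center}
\begin{tabular}{cllll}
\toprule
{\bf Type} & {\bf Group size} & {\bf Strength of block $J$} & {\bf Separable} & {\bf Algorithms}\\
\midrule
(A) & $m=1$ & $a_J$ & yes & randomized\\
(B) & any & $\sqrt m\min\{a_J,g_J\}$ & no & randomized\\
(C) & any & $\min\{\sqrt m\,a_J,g_J\}$ & yes & randomized\\
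(D) & $m\ge2$ & $\sqrt m\,a_J$ & yes & deterministic\\
\bottomrule
\end{tabular}
\end{center}

\begin{prop}\label{prop:lower}
Fix a type, disjoint groups $I_j$ of sizes $m_j$, and integers $T_j\ge1$. Suppose that every block of $I_j$ has strength at least $64T_j$. Then any algorithm of the indicated kind that makes at most $\frac1{48}\sum_jm_jT_j$ queries in expectation satisfies~\eqref{eq:fail} on some normalized instance. The instance is dual-separable unless the type is (B).
\end{prop}

We first treat a single group $I$ with parameters $m$ and $T$.

\subsection{Routes and Shares}

Choose a prime $q\in[600mT^3,1200mT^3]$, and identify the blocks of $I$ with distinct nonzero elements of $\F_q$. Let $\kappa=\lceil m/2\rceil$. A \emph{route} $\pi=(P_1,\dots,P_T)$ is a sequence of polynomials over $\F_q$ of degree less than $\kappa$. It visits one \emph{node} $(t,i_t)$ in each layer $t\in[T+1]$, where
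\[
i_1=0,\qquad i_{t+1}=P_t(0).
\]
We call $P_t(J)$ the \emph{share} of block $J$ in layer $t$. The instance depends on a secret route $\pi^\star$, with polynomials $P_t^\star$ and nodes $(t,i_t^\star)$.

The construction uses two properties. First, fewer than $\kappa$ shares of a uniformly random polynomial reveal nothing about its value at zero. This will force the algorithm to visit half of the blocks in every layer. Second, half of the blocks can detect any wrong route. To state this, let
\[
d(\pi)=\#\{(t,J)\in[T]\times I:\ i_t=i_t^\star,\ P_t(J)\ne P_t^\star(J)\}.
\]
At the first $t$ with $P_t\ne P_t^\star$ we have $i_t=i_t^\star$, and the two polynomials agree at fewer than $\kappa$ points. Hence
\begin{equation}\label{eq:distance}
d(\pi)\ge m/2\qquad\text{for all }\pi\ne\pi^\star .
\end{equation}
This lets the curvatures of the blocks add up against a wrong route.

Let $\chi^\pi\in\{0,1\}^{[T+1]\times\F_q}$ indicate the nodes of $\pi$. Let $\chi_J^\pi\in\{0,1\}^{[T]\times\F_q^2}$ indicate the triples $(t,i_t,P_t(J))$. Set
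\[
h=\frac1{2\sqrt T},\qquad\eta=\frac h{\sqrt m},\qquad\tau=\frac h{16T},\qquad\beta=\frac{32T}{\sqrt m}.
\]
Then $\beta\eta hm=8$, $\ 2T\tau=h/8$, and $\beta\eta/\tau=512T^2/m$.

Let $\X_0=h\conv\{\chi^\pi\}_\pi$. Its squared diameter is at most $2Th^2=1/2$, and each layer of a point of $\X_0$ sums to $h$. Write
\[
x_{(t)}=x_{t,i_t^\star},\qquad\theta(x)=x_{(T+1)}/h\in[0,1].
\]
Note that $x_{(1)}=h$. Define the convex \emph{gate}
\[
\rho(s)=\begin{cases}0,&s\le\tau,\\ (s-\tau)^2/(2\tau),&\tau\le s\le2\tau,\\ s-3\tau/2,&s\ge2\tau.\end{cases}
\]
It is $1$-Lipschitz and $(1/\tau)$-smooth, and $s-2\tau\le\rho(s)\le\max\{s,0\}$. Finally, let $\rho_J(x)\in\R^{[T]\times\F_q^2}$ have the entry $\rho(x_{(t)})$ at position $(t,i_t^\star,P_t^\star(J))$ for each $t\in[T]$, and zeros elsewhere. Its Jacobian has at most one nonzero entry in each row and column, so its norm is at most one.

\subsection{The Hard Instances}

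\begin{lemma}\label{lem:instances}
Suppose that all blocks of $I$ have strength at least $64T$. For each type there is a normalized instance on $I$, with $\X$ and $\Y$ independent of the secret, and a point $(u^\star,v^\star)\in\Z$ such that
\begin{equation}\label{eq:hard}
\Lc(x,v^\star)-\max_{y\in\Y}\Lc(u^\star,y)\ge3-4\theta(x)\qquad\text{for all }x\in\X .
\end{equation}
\end{lemma}

\begin{proof}
In every case, $u^\star$ is the point of $\X$ that corresponds to $\pi^\star$.

\paragraph{Type (A).} Take $\X=\X_0$, $\Y=\{h\}$, and the single component
\[
f(x)=16T\sum_{t=1}^T\rho(x_{(t)}-x_{(t+1)}).
\]
The smoothness constant is at most $16Th\cdot4/\tau=(32T)^2$. The function is globally Lipschitz. Replacing $(f,\Y)$ by $(f/C,C\Y)$ for a large $C$ makes its Lipschitz constant at most $g_J$, without changing $\Lc$ or the smoothness constant. We have $f(u^\star)=0$, and
\[
hf(x)\ge16Th\,(h-x_{(T+1)}-2T\tau)=7/2-4\theta(x).
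\]

\paragraph{Type (B).} Here the dual player proposes a route. Let $x^\flat$ be $x$ with its last layer halved. Take
\[
\X=\X_0,\qquad f_J(x)=\beta\big(\rho_J(x),-x^\flat\big),\qquad
\Y=\conv\{y^\pi\}_\pi,\quad\text{where }y_J^\pi=\eta(\chi_J^\pi,\chi^\pi).
\]
The squared diameter of $\Y$ is at most $4mT\eta^2=1$. Each block is $\sqrt2\beta$-Lipschitz, and $\sqrt2\beta\le64T/\sqrt m$. Dual entries lie in $[0,\eta]$, and the gates of a block act on distinct coordinates. The smoothness constant is therefore at most $\beta\eta/\tau\le(64T)^2/m$.

Since $\rho(h)\le h$, every route satisfies
\[
\Lc(u^\star,y^\pi)\le-\beta\eta h\Big(d(\pi)+\frac m2\,\mathbf 1\{i_{T+1}=i_{T+1}^\star\}\Big)\le-4 .
\]
The last step uses~\eqref{eq:distance} if $\pi\ne\pi^\star$, and the indicator otherwise. With $v^\star=y^{\pi^\star}$,
\[
\Lc(x,v^\star)=\beta\eta m\Big(\sum_{t=1}^T\big(\rho(x_{(t)})-x_{(t)}\big)-\frac{x_{(T+1)}}2\Big)\ge-1-4\theta(x).
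\]

\paragraph{Type (C).} Here the primal player proposes a route, including its shares. The primal variable is $(x,\sigma)$ with $\sigma=(\sigma_J)_{J\in I}$, and $\theta$ refers to its part $x$. Take
\[
\X=\conv\big\{\big(h\chi^\pi,(\eta\chi_J^\pi)_J\big)\big\}_\pi,\qquad
f_J(x,\sigma)=\beta\big(\rho_J(x)-\sqrt m\,\sigma_J\big),
\]
and let $\Y$ be the product of the sets $\Y_J=\{y_J:0\le y_J\le\eta,\ \mathbf1^\top y_J\le T\eta\}$. The squared diameters are at most $2Th^2+2mT\eta^2=1$ and $2mT\eta^2=1/2$. The smoothness bound is as in type (B). The Lipschitz constant is at most $\beta(1+\sqrt m)\le64T$.

Every component is nonpositive at $u^\star$, so $\max_y\Lc(u^\star,y)\le0$. Put $v_J^\star=\eta\chi_J^{\pi^\star}$. Replacing $\rho(s)$ by $s-2\tau$ gives an affine minorant of $\Lc(\cdot,v^\star)$. At the point corresponding to $\pi$, its value is $8d(\pi)/m-1$. By~\eqref{eq:distance}, this is at least $3$ if $\pi\ne\pi^\star$. At $\pi^\star$ it equals $-1$, and $\theta=1$. So the minorant is at least $3-4\theta$ at all these points, and hence on $\X$.

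\paragraph{Type (D).} Use the objective of type (A), but divide its $t$-th term equally among a secret set $I^{(t)}\subseteq I$ of $\kappa$ blocks. Each block has one component, whose dual coordinate is fixed as before. Its smoothness constant is at most $(32T)^2/\kappa\le(64T)^2/m$.
\end{proof}

\subsection{The Cost of Finding the Last Node}

\begin{lemma}\label{lem:pointer}
Consider a deterministic algorithm that makes $Q_I$ queries to blocks of $I$ and returns the primal point $x$. For types (A)--(C) and a uniformly random route $\pi^\star$,
\[
\E\,\theta(x)\le\frac{3\,\E Q_I}{mT}+\frac1{16}.
\]
For type (D), an adversary can choose the secret during the run, consistently with all its answers, so that the same bound holds without expectations.
\end{lemma}

\begin{proof}
Say that $x$ \emph{opens} the node $(t,i)$ if $x_{t,i}\ge\tau/2$. A feasible point opens at most $32T$ nodes in each layer. If $x$ opens no secret node in layers after $t$, then all gates with index greater than $t$ vanish in a neighborhood of $x$.

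\paragraph{Types (A)--(C).} Divide the first $\kappa T$ queries to $I$ into $T$ phases of $\kappa$ queries. Consider an ideal run in which a query in phase $t$ is answered with all gates of index greater than $t$ deleted. (Extend the algorithm arbitrarily to transcripts that no instance produces.) The ideal answer for block $J$ depends on the secret only through $P_1^\star,\dots,P_{t-1}^\star$ and $P_t^\star(J)$. For type (A), this holds because the polynomials are constant, so $i_{t+1}^\star=P_t^\star(J)$.

A query in phase $t$ is therefore determined by $P_1^\star,\dots,P_{t-1}^\star$ and at most $\kappa-1$ adaptively chosen values of $P_t^\star$ at nonzero points. The values of $P_t^\star$ at any $\kappa$ distinct points are independent and uniform. So, given this information, each $i_s^\star$ with $s>t$ is uniform on $\F_q$. The query opens one of these nodes with probability at most $32T^2/q$. Hence the real and ideal runs agree through their first $\kappa T$ queries to $I$, except with probability $32mT^3/q$.

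If the ideal run stops after fewer than $\kappa T$ such queries, then $i_{T+1}^\star$ is still conditionally uniform, and its output has expected $\theta$ equal to $1/q$. It follows that
\[
\E\,\theta(x)\le\Pr(Q_I\ge\kappa T)+\frac{32mT^3+1}q\le\frac{2\,\E Q_I}{mT}+\frac1{16}.
\]

\paragraph{Type (D).} Use $T$ phases of $\lfloor m/2\rfloor$ queries to $I$. In phase $t$, answer using only the terms of index less than $t$. When the phase ends, choose $I^{(t)}$ among the blocks not queried in it, and choose $i_{t+1}^\star$ so that no query to $I$ so far has opened that node. This is possible because $32T(mT+1)<q$. All answers are then correct: a block queried in phase $t$ does not hold term $t$, and the later terms vanish near the query.

If the algorithm stops before the last phase ends, make the remaining choices in the same way, also avoiding the nodes opened by its output. Then $\theta(x)\le\tau/(2h)<1/16$. Otherwise $Q_I\ge\lfloor m/2\rfloor T\ge mT/3$, and the bound follows from $\theta\le1$.
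\end{proof}

\subsection{Combining Groups}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\Sigma=\sum_jm_jT_j$ and $\omega_j=m_jT_j/\Sigma$. Give each group its own variables and its own instance from Lemma~\ref{lem:instances}. Scale the sets of group $j$ by $\sqrt{\omega_j}$, and replace its $f$ by $\sqrt{\omega_j}f(\cdot/\sqrt{\omega_j})$. This preserves the block constants and multiplies the objective by $\omega_j$. Blocks in no group get $f_J=0$ and $y_J=0$. Since $\sum_j\omega_j=1$, the product instance is normalized.

Fix the random seed of the algorithm. For types (A)--(C), draw the secrets independently, and apply Lemma~\ref{lem:pointer} to each group conditionally on the other secrets. For type (D), run the adversaries in parallel. Let $z^\star$ combine the scaled points $(u^\star,v^\star)$, and let $Q$ be the total number of queries. By~\eqref{eq:hard},
\[
\E\Gap^{z^\star}(z')\ge\sum_j\omega_j\Big(3-\frac{12\,\E Q_{I_j}}{m_jT_j}-\frac14\Big)\ge\frac{11}4-\frac{12\,\E Q}\Sigma .
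\]
Average over the seed. If $\E Q\le\Sigma/48$, the right side is at least $5/2$, so some choice of secrets satisfies~\eqref{eq:fail}.
\end{proof}

It remains to choose the groups.

\begin{lemma}\label{lem:groups}
For any $\alpha\in(0,\infty)^N$ and $\alpha'\in(0,\infty]^N$, there are disjoint groups $I_0,I_1,\dots$ with $|I_j|=2^j$ such that the numbers $t_j=\min_{J\in I_j}\min\{2^{j/2}\alpha_J,\alpha_J'\}$ satisfy
\[
\min_{S\subseteq[N]}\big(\norm{\alpha_S'}_1+\norm{\alpha_{S^c}}_{2/3}\big)\lesssim\sqrt{\log(2N)}\ \sum_j2^jt_j .
\]
\end{lemma}

\begin{proof}
For $j=0,1,\dots$, let $I_j$ consist of the $2^j$ remaining blocks with the largest values of $\min\{2^{j/2}\alpha_J,\alpha_J'\}$. Stop when too few remain. There are at most $\log(2N)$ groups. Let $I_j'$ be $I_{j+1}$, or the leftover blocks if $I_j$ is the last group, and add $I_0$ to $I_0'$. These sets partition $[N]$, and $|I_j'|\le3\cdot2^j$.

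Every $J\in I_j'$ has $\alpha_J'\le t_j$ or $\alpha_J\le2^{-j/2}t_j$. Put it in $S$ in the first case. Then $\norm{\alpha_S'}_1\le3\sum_j2^jt_j$. By H\"older's inequality,
\[
\sum_{J\notin S}\alpha_J^{2/3}\le3\sum_j(2^jt_j)^{2/3}\le3\log^{1/3}(2N)\Big(\sum_j2^jt_j\Big)^{2/3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first show that $N/2$ queries are needed, even for separable problems. Let $\X$ be a point, let $\Y_J=[-\frac1{2\sqrt N},\frac1{2\sqrt N}]$, and let $f_J\equiv10s_J/\sqrt N$ for independent uniform signs $s_J$. With $v_J^\star=s_J/(2\sqrt N)$, the gap is a sum of $N$ nonnegative terms. Given that block $J$ is never queried, its term has mean $5/N$. So~\eqref{eq:fail} holds for some signs if $\E Q\le N/2$.

Now take disjoint groups of sizes $m_j$ and minimum strengths $t_j$. Apply Proposition~\ref{prop:lower} with $T_j=\lfloor t_j/64\rfloor$, discarding groups with $T_j=0$. Since $\sum_jm_jT_j\ge\sum_jm_jt_j/64-N$, the two bounds together show that
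\begin{equation}\label{eq:sum}
\Omega\Big(N+\sum_jm_jt_j\Big)
\end{equation}
queries are needed.

Singletons of type (A) give $\Omega(N+\norm a_1)$ in all three settings. For the remaining terms, use the groups from Lemma~\ref{lem:groups}:
\begin{itemize}
\item for $Q_\gen$, take type (B) and $(\alpha,\alpha')=(a\wedge g,\infty)$;
\item for $Q_\sepa$, take type (C) and $(\alpha,\alpha')=(a,g)$;
\item for $Q_\dete$, take type (D) and $(\alpha,\alpha')=(a,\infty)$, omitting the singleton $I_0$, whose contribution is at most $\norm a_1$.
\end{itemize}
When all blocks have the same constants, use the single group $[N]$ in~\eqref{eq:sum}, which loses no logarithm. (For $N=1$, type (A) already suffices.)
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Convergence Criteria}

The upper bounds control the expected supremum of the gap, while the lower bounds hold for the weaker supremum of the expected gap. The two criteria thus have the same complexity up to logarithms. Moreover, the left side of~\eqref{eq:hard} is at most $\Phi(x)-\Phi^\star$. Proposition~\ref{prop:lower} therefore also applies to algorithms that return only a primal solution.

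\subsection{Deterministic versus Stochastic Methods}

With equal constants $a_J=a$ and $g_J=g$, the numbers of passes over the blocks are
\[
\frac{K_\gen}N\asymp1+a+\sqrt N\min\{a,g\},\qquad
\frac{K_\sepa}N\asymp1+a+\min\{\sqrt Na,g\},\qquad
\frac{K_\dete}N=1+\sqrt Na .
\]
For arbitrary constants, the identity $g_J^2/a_J^2=G_J^2/(L_J\bar\nu)$ and the inequality $\norm\cdot_{2/3}\le\sqrt N\norm\cdot_1$ give the following sufficient conditions, each required for all $J$.
\begin{center}
\begin{tabular}{lcc}
\toprule
& {\bf Finite-sum rate $N+\norm a_1$} & {\bf Deterministic rate $N+\norm a_{2/3}$}\\
\midrule
General & $\bar\nu\ge NG_J^2/L_J$ & $\bar\nu\le G_J^2/L_J$\\
Dual-separable & $\bar\nu\ge G_J^2/L_J$ & $\bar\nu\le G_J^2/(NL_J)$\\
\bottomrule
\end{tabular}
\end{center}
In particular, if $\mu=\nu=0$ and $\eps$ is small, all three complexities are within a factor $O(\sqrt{\log(2N)})$ of $R\sqrt{\norm L_{1/3}/\eps}$. In the worst case, neither sampling nor separability then gives a polynomial gain. The dual set of a type (B) instance lies in a scaled probability simplex, so the obstruction already occurs in distributionally robust optimization with a polyhedral uncertainty set.

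\subsection{Comparison with Earlier Methods}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{ll}
\toprule
{\bf Reference} & {\bf Block evaluations (big-$\tilde O$)}\\
\midrule
\citet{alacaoglu2022} & $N+\sqrt N\norm\lambda_1/\min\{\mu,\nu\}$\\
\citet{diakonikolas2025} & $N+\norm\lambda_{1/2}/\min\{\mu,\nu\}$\\
\citet[Theorem 2]{mehta2025} & $N+\sqrt N\norm\lambda_1/\mu+\sqrt{N\norm\lambda_1\norm G_1/(\mu\nu)}$\\
\citet[Theorem 3]{mehta2025} & $N+\norm\lambda_{1/2}^{3/4}\norm L_{1/2}^{1/4}/\mu+\sqrt{\norm\lambda_{1/2}\norm G_{1/2}/(\mu\nu)}$\\
Full linearization \citep{lanzhang2023} & $N+N\sqrt{\norm L_1/\mu}$\\
\midrule
Corollary~\ref{cor:arith} (explicit steps) & $N+\sqrt{\norm L_{1/2}/\mu}+\norm G_{2/3}/\sqrt{\mu\nu}$\\
Theorem~\ref{thm:main} (near-optimal) & $N+\norm a_1+\norm{a\wedge g}_{2/3}$\\
\bottomrule
\end{tabular}
\caption{{\bf Bounds for non-separable Euclidean problems with $\mu,\nu>0$.} Here $\lambda_J=(L_J^2+G_J^2)^{1/2}$. The first two rows are as specialized to this setting by \citet{mehta2025}.}
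\label{tab:compare}
\end{table}

Table~\ref{tab:compare} lists the available guarantees. We have
\[
\norm G_{2/3}\le\min\{\sqrt N\norm G_1,\norm G_{1/2}\},\qquad
\sqrt{\norm L_{1/2}/\mu}\le N+\norm L_1/\mu .
\]
So the explicit method is never worse than the first four rows. The improvement can be polynomial against all four at once. If one block has $G_J=1$ and the others have $G_J=N^{-3/2}$, then $\norm G_{2/3}=O(1)$, while $\sqrt N\norm G_1$ and $\norm G_{1/2}$ are of order $\sqrt N$.

These inequalities also give the decoupled bound $\tilde O(N+\norm L_1/\mu+\sqrt N\norm G_1/\sqrt{\mu\nu})$, of the kind requested by \citet{mehta2025}. The remaining factor $\sqrt N$ cannot be removed for non-separable problems. For $a_J=g_J=1$ and small $\eps$, removing it would give $\tilde O(N)$, whereas $Q_\gen\gtrsim N^{3/2}$.

\subsection{Conclusion}

We have determined the block query complexity of dual-linear min-max problems, up to logarithms, as a function of the block constants. Three restrictions remain. First, the results are Euclidean and assume regularity on all of $\R^d$. Second, instances (B) and (C) have $O(m^2T^7)$ components per block, so for blocks of bounded size, and in particular for $N=n$, our upper bounds are valid but not shown to be tight. Third, these instances use polytopes for which we do not provide efficient projections. Special feasible sets can be easier, as the results of \citet{carmon2024} for the full simplex show. It would be useful to know which property of a feasible set restores the benefit of sampling.

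\end{document}
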